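# THE BEST POSSIBLE RATE OF ALTERNATING DIRECTION MULTI-SPLITTINGS WITH SCALAR SHIFTS AND WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Leary and White proposed solving along the grid lines of all coordinate directions in parallel and averaging the results. We determine, up to constants, how fast this iteration can be made when its shifts, weights, and relaxation parameter are nonnegative scalars which may change at every step. For a sum of $K\ge3$ commuting positive definite matrices with eigenvalues in $[a,b]$, the number of steps needed to halve the worst-case error has order $(b/a)^\gamma$, where $\cos\pi\gamma=1/(K-1)$. For $K=2$, with equal weights, a common shift, and no relaxation, the exponent is $\gamma\approx0.4465$. The same orders hold for the finite difference Laplacian itself. In three dimensions, order $h^{-2/3}$ steps are necessary and sufficient.

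**Key words.** multi-splittings, alternating direction methods, optimal parameters, lower bounds

**AMS subject classifications.** 65F10, 65N22, 41A20

## 1. Introduction

Suppose that the matrix of a linear system $Ax=f$ is a sum

$$A=A_1+\cdots+A_K$$

of commuting symmetric matrices with eigenvalues in $[a,b]$, where $a>0$. Put $\kappa=b/a$. The standard instance is the finite difference Laplacian on a $K$-dimensional cube with mesh size $h$. There $A_k$ acts along the grid lines of direction $k$, and $\kappa$ has order $h^{-2}$.

O'Leary and White [8, Example 1] used this decomposition to build a parallel counterpart of the alternating direction implicit (ADI) method. Shifted systems are solved on all rows and all columns at once, and the solutions are averaged. They gave sufficient conditions for convergence, pointed out that their methods extend to more dimensions, and tuned the shift and the relaxation parameter by experiment. We ask how much such tuning can achieve if new scalar parameters may be used at every step. Table 1 gives the answer.

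TABLE 1
*Least number of steps which halves the worst-case error, up to constant factors*

| Setting | Steps |
|---|---|
| $K=2$, equal weights, common shift, no relaxation | $\kappa^\gamma$, where $1+\cos\pi\gamma=2^{\gamma/2}$ |
| $K=3$, any nonnegative scalar parameters | $\kappa^{1/3}$ |
| $K\ge4$, any nonnegative scalar parameters | $\kappa^\gamma$, where $\cos\pi\gamma=1/(K-1)$ |

For $K\ge3$ the lower bound holds however many splittings are solved in parallel in one step, and it is attained with one splitting per step. All the exponents are below $1/2$, the best that Chebyshev acceleration of a fixed multi-splitting of this kind can give.

The closest earlier work concerns $K=2$. Putting all the weight on the two directions in turn gives the Peaceman–Rachford method [9], which needs $O(\log\kappa)$ steps. Its optimal shifts solve a problem of Zolotarev [10]. Unequal numbers of steps in the two directions are treated in [1], [7], and discrete spectra in [2]. The direct three-dimensional analogue of that method is well known to diverge for small fixed shifts, and it was replaced by other schemes [5], [6], [10]. Douglas's scheme [5] recovers a logarithmic count by passing one residual through the line solves in succession. Our lower bound shows that averaging line solves with nonnegative scalar weights cannot imitate this. For $K\ge3$, the best earlier count we know within the present class is $O(\sqrt\kappa)$, from its limiting case, Richardson's method with Chebyshev parameters [11]. We know of no earlier lower bound which is a power of $\kappa$.

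The integrals in § 3 and the product with zeros $j^{1/\gamma}$ come from the theory of the $\cos\pi\rho$ theorem for entire functions [3]. The main new ingredient is an inequality for an arbitrary parallel step along $K$ coordinate lines.

Section 2 contains the definitions, the two theorems, and the lower bound for spectra filling an interval. Section 3 gives examples which attain it. Section 4 treats the Laplacian, where exact removal of eigenvalues has to be ruled out as a source of further gain.

## 2. Alternating direction multi-splittings: definitions and theory

We study Algorithm 2 of [8] with scalar parameters which vary from step to step.

```
ALGORITHM
Choose x_0.
For j = 1, ..., N
    Choose finitely many matrices B_i = A_{k(i)} + d_i I with d_i ≥ 0,
    weights α_i ≥ 0 with sum 1, and a parameter ω ≥ 0.
    For all i in parallel, solve B_i y_i = (B_i − A) x_{j−1} + f.
    Set x_j = (1 − ω) x_{j−1} + ω Σ_i α_i y_i.
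```

With one splitting for each $k$, a step is a dissolution in the sense of [8], with $E_k=d_kI$ and $D_k=\alpha_kI$. Put $\omega_i=\omega\alpha_i$. On a joint eigenvector of the $A_k$ with eigenvalues $\xi=(\xi_1,\dots,\xi_K)$, a step multiplies the error by

$$r(\xi)=1-(\xi_1+\cdots+\xi_K)\sum_k g_k(\xi_k),\qquad g_k(\tau)=\sum_{k(i)=k}\frac{\omega_i}{\tau+d_i}.\tag{2.1}$$

We write $g=\sum_kg_k$. Note that $g(\tau)$ is nonincreasing and $\tau g(\tau)$ is nondecreasing.

DEFINITION. A *schedule* is a sequence of $N$ steps, and its *error function* is the product $R=r^{(1)}\cdots r^{(N)}$ of their functions (2.1). We consider two cases.

(I) $K\ge3$ and all steps are allowed. Define $\gamma\in(0,\frac12)$ by $\cos\pi\gamma=1/(K-1)$.

(II) $K=2$, and each step has $B_k=A_k+dI$, $\alpha_k=\frac12$ for $k=1,2$, and $\omega=1$. Define $\gamma\in(0,\frac12)$ by $1+\cos\pi\gamma=2^{\gamma/2}$.

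In either case let $\theta=\cos\pi\gamma$, let $\|R\|=\max_{[a,b]^K}|R|$, and let $\varepsilon_N$ be the infimum of $\|R\|$ over all schedules of length $N$.

Thus $\|R\|$ is the worst Euclidean error reduction over all commuting $A_k$ with the given spectral bounds. Throughout, $c$ and $C$ denote positive constants which depend only on $K$ and may change from line to line. We write $\mathbf 1=(1,\dots,1)$, and $\mathbf e_k$ for the coordinate vectors.

THEOREM 1. *In cases* (I) *and* (II), *for all $\kappa\ge4$ and $N\ge1$,*

$$e^{-C\Phi}\le\varepsilon_N\le e^{-c\Phi},\qquad \Phi=\min\Big\{\frac{N^{1/\gamma}}{\kappa},\ \frac N{\kappa^\gamma}\Big\}.$$

THEOREM 2. *Let $A$ be the $(2K+1)$-point Dirichlet Laplacian on an $m\times\cdots\times m$ grid, let $A_k$ act as $\operatorname{tridiag}(-1,2,-1)$ in direction $k$, and let $h=1/(m+1)$. In cases* (I) *and* (II), *the least length of a schedule which at least halves the Euclidean norm of every initial error lies between $ch^{-2\gamma}$ and $Ch^{-2\gamma}$.*

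*Example.* To see what a single step can do, choose $k$ with $g_k(a)\le g(a)/2$. Then

$$1-r(a\mathbf 1+(b-a)\mathbf e_k)\ \ge\ \frac{b\,g(a)}2\ =\ \frac{\kappa}{2K}\,\big(1-r(a\mathbf 1)\big).$$

For the Laplacian, with $a,b$ the extreme eigenvalues of $A_k$, both points belong to the joint spectrum. A fixed step used as a preconditioner therefore leaves a condition number of at least $\kappa/2K$. Also, a step which is convergent by itself has $r(a\mathbf 1)\ge1-4K/\kappa$. A schedule made of such steps, which are the ones certified by the theorems of [8], needs length at least $c\kappa$.

The rest of this section proves the lower bound in Theorem 1. Since $\|R\|$ is continuous in the $\omega_i$, we may assume that no $g_k$ vanishes identically. We average $\log|R|$ along coordinate lines, using the probability measure

$$d\mu(t)=\frac{\sin\pi\gamma}{\pi}\,\frac{t^{-\gamma}}{1+t}\,dt,\qquad t>0.$$

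For $T>0$ and $u\ge0$ define

$$M_T(F)=\int\log|F(Tt)|\,d\mu,\qquad P(u)=\int\log(1+ut)\,d\mu,\qquad Z(u)=\int\log|1-ut|\,d\mu .$$

LEMMA 1. (a) *$Z$ is increasing and concave, and $Z(u)\ge\theta P(u)+(1-\theta)\log(1+u)$.*

(b) *$P(u)\le u^\gamma/\gamma$, and $P(\lambda u)\le\lambda^\gamma P(u)$ for $\lambda\ge1$.*

(c) *Every polynomial $q$ satisfies $M_T(q)\ge\log\max_{[0,T]}|q|$.*

*Proof.* Partial fractions and the formula $\int_0^\infty t^{-\gamma}(1+ut)^{-1}dt=\pi u^{\gamma-1}/\sin\pi\gamma$ give the first of the identities

$$P'(u)=u^{\gamma-1}\,\frac{1-u^{1-\gamma}}{1-u},\qquad Z'(u)=\frac{1+\theta u^{\gamma-1}}{1+u}.$$

For the second, continue $P$ to the plane cut along the negative axis and take real parts on the cut. Now $Z'$ is positive and decreasing, and

$$(1+u)(Z'-\theta P')=1-\theta+2\theta\,\frac{1-u^\gamma}{1-u}\ge1-\theta .$$

Since $P(0)=Z(0)=0$, this proves (a). The quotient $(1-u^{1-\gamma})/(1-u)$ decreases from $1$, by concavity of $u^{1-\gamma}$, which proves (b).

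For (c), take $T=1$ and factor $q$. A factor $1-\zeta t$ contributes at least $Z(|\zeta|)$, because $|1-\zeta t|\ge|1-|\zeta|t|$. The formula for $Z'$ shows that $Z(|\zeta|)\ge\log(1+|\zeta|)$. A factor $t$ contributes $\pi\cot\pi\gamma>0$. □

For one step and a base point $\tau\mathbf 1$, write

$$r_k(t)=r(\tau\mathbf 1+t\mathbf e_k).$$

We call $F$ a *minorant* of the step at $\tau$ if $|F(t)|\le\prod_k|r_k(t)|$ for all $t\ge0$.

LEMMA 2. *Let $g=g(\tau)$ satisfy $K\tau g\le\frac12$. Then the step has a minorant $F=q/(1+gt)^2$, with $\deg q\le2K$, such that*

$$M_T(F)\ge\log(1+gT)-C\tau g\qquad\text{for all }T>0 .$$

*Proof.* Put $s=K\tau$ and $\rho=r(\tau\mathbf 1)=1-sg$. Then $\rho\ge\frac12$ and $\log\rho\ge-2sg$.

*Case* (I). Fix $k$ and let $\beta=\beta_k=g_k(\tau)/g\in(0,1)$. Number the splittings of direction $k$ by $i\ge1$ and put $p_i=1/(\tau+d_i)$, so that $\sum\omega_ip_i=\beta g$. From (2.1),

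$$r_k(t)=\rho-(1-\beta)gt-\sum_{i\ge1}\frac{w_it}{1+p_it},\qquad w_i=\omega_ip_i(1-sp_i).$$

This function tends to $-\infty$, so it has a zero $z=z_k>0$. Subtracting $r_k(z)$ gives

$$r_k(t)=\Big(1-\frac tz\Big)\sum_{i\ge0}\frac{u_i}{1+p_it},\tag{2.2}$$

where $p_0=0$, $u_0=(1-\beta)gz$, and $u_i=zw_i/(1+p_iz)$ for $i\ge1$. Setting $t=0$ shows that $\sum u_i=\rho$.

Let $S$ be the sum of the positive $u_i$. A negative $u_i$ satisfies $|u_i|\le|w_i|/p_i\le s\omega_ip_i$. Hence $\rho\le S\le\rho+sg=1$. In particular $u_0\le1$, that is,

$$1/z_k\ge(1-\beta_k)g.\tag{2.3}$$

Put

$$Q(t)=\frac1S\sum_{u_i>0}\frac{u_i}{1+p_it}.$$

Positive $u_i$ have $p_i<1/s$, and negative $u_i$ have $p_i>1/s$. Therefore $(1+p_it)^{-1}\le Q(t)$ whenever $u_i<0$. The sum in (2.2) is thus at least $SQ-(S-\rho)Q=\rho Q$.

Let $\sum'$ run over the $i\ge1$ with $u_i>0$, and put $v_i=u_i/S$. Since $\sum'u_i\le\beta gz$ and $u_0=(1-\beta)gz$, we have $\sum'v_i\le\beta$. Since $u_ip_i\le w_i$ for these $i$, we have $\sum'v_ip_i\le\beta g/\rho$. Apply concavity of the logarithm twice, the second time with weights $v_i/\beta$ and any remaining weight at $p=0$. This gives

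$$\log Q(t)\ge-\sum\nolimits'v_i\log(1+p_it)\ge-\beta\log(1+gt/\rho).$$

Now multiply over $k$, using $\sum\beta_k=1$ and $1+gt/\rho\le(1+gt)/\rho$. We find that

$$F(t)=\rho^{K+1}\,\frac{\prod_k(1-t/z_k)}{1+gt}$$

is a minorant, and it can be written in the required form. By (2.3) and Lemma 1(a), $Z(T/z_k)\ge(1-\beta_k)Z(gT)$. Since $\theta=1/(K-1)$,

$$M_T(F)\ge(K+1)\log\rho+(K-1)Z(gT)-P(gT)\ge(K-2)\log(1+gT)-C\tau g .$$

*Case* (II). Here $g=1/(\tau+d)$, so $d\ge3\tau$, and

$$r(\xi)=\frac{2d^2-\xi_1^2-\xi_2^2}{2(d+\xi_1)(d+\xi_2)}.\tag{2.4}$$

With $z=(2d^2-\tau^2)^{1/2}$ this gives

$$r_1(t)=r_2(t)=\rho\,\frac{(1-t/(z-\tau))\,(1+t/(z+\tau))}{1+gt},\qquad 0<z\pm\tau\le\frac{\sqrt2}g .$$

Take $F=r_1^2$ and $w=gT/\sqrt2$. By Lemma 1(b), $P(\sqrt2w)\le2^{\gamma/2}P(w)=(1+\theta)P(w)$. Hence

$$M_T(F)\ge2\log\rho+2\big(Z(w)-\theta P(w)\big)\ge\sqrt2\,(1-\theta)\log(1+gT)-C\tau g .$$

Finally, $\theta<2^{1/4}-1$, so $\sqrt2(1-\theta)>1$. □

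Call a step *strong at $\sigma$* if $K\sigma g(\sigma)>\frac12$, and *mild* otherwise. The function $r$ of a strong step can be arbitrarily small on a whole coordinate line. The next lemma confines this behavior to the neighborhood of one base point.

LEMMA 3. *Let a step be strong at $\sigma$, and let $T\ge8K\sigma$. There is a number $\tau^*\in[\sigma/2,\sigma]$ such that at every $\tau\in[\sigma/2,\sigma]$ the step has a minorant $F=q/(1+t/T)^{2K}$, with $\deg q\le3K$ and*

$$M_T(F)\ge\log\frac T\sigma+\log\frac{|\tau-\tau^*|}\sigma-C .$$

*Proof.* The function $r_k$ is an affine function plus

$$\sum_{k(i)=k}\frac{\omega_i(\tau+d_i-K\tau)}{t+\tau+d_i}.$$

Let it have $\ell$ distinct poles. They are negative, and their residues, taken in order, change sign at most once. There is a zero between any two consecutive poles whose residues have the same sign. So we can select $\max(\ell-2,0)$ zeros in different gaps between poles.

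Let $\chi$ be the rational function with these zeros, all $\ell$ poles, and $\chi(T)=1$. Then $r_k=q_k\chi$ with $\deg q_k\le3$. Pairing each selected zero with the pole on its right shows that $\chi$ is nonincreasing for $t\ge0$. Pairing it with the pole on its left shows that $t^2\chi$ is nondecreasing. Thus $\chi\ge(1+t/T)^{-2}$ for $t\ge0$, and $\chi\le4$ on $[T/2,T]$. It follows that $F=\prod_kq_k/(1+t/T)^{2K}$ is a minorant, and Lemma 1(c) gives

$$M_T(F)\ge\sum_k\log m_k(\tau)-C,\qquad m_k(\tau)=\max_{T/2\le t\le T}|r_k(t)| .\tag{2.5}$$

If $g_k(\sigma)\le g(\sigma)/2$, then $\sum_{l\ne k}g_l(\tau)\ge1/(4K\sigma)$, and so

$$m_k(\tau)\ge\frac T{4K\sigma}-1\ge\frac T{8K\sigma}.\tag{2.6}$$

In case (II) this holds for both directions, and any $\tau^*$ will do. In case (I) it holds for all $k\ne1$, after renumbering. For $k=1$ consider

$$\frac{r(\xi,\tau,\dots,\tau)}{\xi+(K-1)\tau}=\frac1{\xi+(K-1)\tau}-g_1(\xi)-\sum_{l>1}g_l(\tau).$$

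Take the mixed difference over $\xi\in\{3T/4,T\}$ and two values $\tau,\tau'\in[\sigma/2,\sigma]$. The $g$ terms cancel, so the right side has modulus at least $c|\tau-\tau'|/T^2$. The left side has modulus at most $C(m_1(\tau)+m_1(\tau'))/T$. Let $\tau'=\tau^*$ minimize $m_1$ on $[\sigma/2,\sigma]$. Then $m_1(\tau)\ge c|\tau-\tau^*|/T$. With (2.6), this yields

$$\prod_km_k(\tau)\ge c\,(T/\sigma)^{K-2}\,|\tau-\tau^*|/\sigma .$$

Since $K\ge3$, the lemma follows from (2.5). □

We need two elementary facts. First, suppose that a set $X$ meets every closed subinterval of length $L/(2n+1)$ of a closed interval of length $L$. Cut that interval into $2n+1$ equal parts and choose $y_0<\dots<y_n$ in $X$ from alternate parts. Then

$$\sum_{i=0}^n\ \prod_{l\ne i}|y_i-y_l|^{-1}\le\Big(\frac{2n+1}L\Big)^n\sum_{i=0}^n\frac1{i!\,(n-i)!}\le\Big(\frac{6e}L\Big)^n.\tag{2.7}$$

Second, let $F=q/\prod_i(1+p_it)$ with $p_i\ge0$ and $\deg q\le n$. The denominator is nondecreasing, so Chebyshev's bound for the growth of $q$ gives

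$$|F(t)|\le(4t/L)^n\max_{[0,L]}|F|\qquad\text{for }t\ge L.\tag{2.8}$$

For a schedule, let $g^{(j)}$ be the function $g$ of step $j$, and define

$$V(\sigma,T)=\sum_j\min\{1,Tg^{(j)}(\sigma)\},\qquad W(\sigma)=\sum_j\min\{1,\sigma g^{(j)}(\sigma)\}^{1/2}.$$

The function $W$ is nondecreasing and at most $N$. At most $\sqrt{2K}\,W(\sigma)$ steps are strong at $\sigma$.

LEMMA 4. *There is a constant $\Lambda\ge8K$, depending only on $K$, with the following property. Let $T\ge\Lambda\sigma$, let $n$ steps of the schedule be strong at $\sigma$, and let $X$ meet every closed subinterval of $[\sigma/2,\sigma]$ of length $\sigma/(4n+2)$. Then there are a point $\tau\in X\cap[\sigma/2,\sigma]$ and a function $F=q/\prod_i(1+p_it)$ such that*

$$|F(t)|\le\prod_k|R(\tau\mathbf 1+t\mathbf e_k)|\quad(t\ge0),\qquad M_T(F)\ge\tfrac14V(\sigma,T),$$

$$\deg q\le3KN,\qquad0<\sigma p_i\le1,\qquad\sum_i\sqrt{\sigma p_i}\le CW(\sigma).$$

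*Proof.* Let $\tau_1^*,\dots,\tau_n^*$ be the numbers given by Lemma 3. The $n$th divided difference of $\prod_j(\tau-\tau_j^*)$ equals $1$. By (2.7), some $\tau\in X\cap[\sigma/2,\sigma]$ therefore satisfies

$$\prod_j|\tau-\tau_j^*|\ge(\sigma/12e)^n.$$

Every mild step satisfies the hypothesis of Lemma 2 at $\tau$, and $g(\sigma)\le g(\tau)\le2g(\sigma)$. Let $F$ be the product of the minorants from Lemmas 2 and 3. All the assertions except the bound on $M_T(F)$ are immediate.

The strong steps together contribute at least $n(\log\Lambda-C)$ to $M_T(F)$. This is at least $n$ for large $\Lambda$. For a mild step, with $g=g(\tau)$,

$$\tau g\le\min\{1,gT/\Lambda\}\le\frac{\log(1+gT)}{\log(1+\Lambda)}.$$

For large $\Lambda$ its contribution is thus at least $\frac12\log(1+gT)\ge\frac14\min\{1,Tg(\sigma)\}$. □

*Proof of the lower bound in Theorem* 1. Apply Lemma 4 with $\sigma=2a$ and $X=[a,2a]$. Since $\kappa\ge4$, we have $|F|\le\|R\|^K$ on $[0,b/2]$. By (2.8),

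$$M_T(F)\le K\log\|R\|+3KN\int_{b/2T}^\infty\log(8Tt/b)\,t^{-\gamma-1}dt .$$

Hence there is a constant $C_0$ such that

$$V(2a,T)\le4K\log\|R\|+C_0N(T/b)^\gamma\qquad\text{for all }T\ge2\Lambda a.\tag{2.9}$$

Taking $T=2\Lambda a$ gives $\log\|R\|\ge-CN\kappa^{-\gamma}$. This is the required bound unless $N\kappa^{-\gamma}$ is below a small constant.

In the remaining range, define $T$ by $C_0N(T/b)^\gamma=\frac12$. Then $T\ge2\Lambda a$. We may assume $\|R\|\le1$, and (2.9) gives $V(2a,T)\le\frac12$. Therefore $\sum_jg^{(j)}(a)\le2\sum_jg^{(j)}(2a)\le1/T$, and

$$\|R\|\ge R(a\mathbf 1)=\prod_j\big(1-Kag^{(j)}(a)\big)\ge1-\frac{Ka}T\ge\exp\Big(-\frac{CN^{1/\gamma}}\kappa\Big).\qquad\square$$

## 3. Examples of optimal schedules

We now prove the upper bound in Theorem 1. In both cases the schedule is built from *sweeps*, each of which depends on one shift $d>0$ and is controlled by a function $\psi$ of one variable.

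*Example* 1. *One direction at a time.* In case (I), a sweep consists of $K$ steps. The $k$th uses the single splitting $B=A_k+dI$ with $\omega=1$. Put $s_k=\sum_{l\ne k}\xi_l$. Since $\prod_k(1+s_k/d)\le\prod_k(1+\xi_k/d)^{K-1}$, the error function of the sweep has modulus

$$\prod_k\frac{|1-s_k/d|}{1+\xi_k/d}\le\prod_k\psi(s_k/d),\qquad\psi(w)=\frac{|1-w|}{(1+w)^\theta}.$$

*Example* 2. *Rows and columns together.* In case (II), a sweep is one step. Put $s=((\xi_1^2+\xi_2^2)/2)^{1/2}$. Since $\xi_1+\xi_2\ge\sqrt2s$, formula (2.4) gives

$$|r(\xi)|\le\psi(s/d),\qquad\psi(w)=\frac{|1-w^2|}{1+\sqrt2w}.$$

The numbers $s_k$ and $s$ lie in $[a,Kb]$. In both examples $\psi$ decreases on $[0,1]$, increases on $[1,\infty)$, and satisfies

$$\psi(w)\le e^{-w}\ \ (w\le1),\qquad\psi(w)\ge e^{-4w}\ \ (w\le\tfrac12),\qquad\psi(w)\ge c\sqrt w\ \ (w\ge2).\tag{3.1}$$

We also use the classical integrals

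$$\int_0^\infty\frac{\log(1+uw)}{w^{1+\gamma}}\,dw=\frac{\pi u^\gamma}{\gamma\sin\pi\gamma},\qquad\int_0^\infty\frac{\log|1-w|}{w^{1+\gamma}}\,dw=\frac{\pi\theta}{\gamma\sin\pi\gamma}.$$

By the definition of $\gamma$, they give in both cases

$$\int_0^\infty w^{-1-\gamma}\log\psi(w)\,dw=0.\tag{3.2}$$

LEMMA 5. *Let $p=1/\gamma>2$. There is an integer $J$, depending only on $K$, such that*

$$\prod_{j>J}\psi(w/j^p)\le e^{-c\min\{1,w\}}\qquad\text{for all }w>0.$$

*Proof.* Put $y=w^\gamma$ and $\phi(v)=\log\psi((y/v)^p)$. The function $\phi$ decreases on $(0,y)$ and is increasing and negative on $(y,\infty)$. By (3.2), its integral over $(0,\infty)$ is zero.

Suppose that $y\ge2$, and let $n=\lfloor y\rfloor$. Then

$$\sum_{j\ge2}\phi(j)\le\int_1^n\phi+\int_{n+1}^\infty\phi=-\int_0^1\phi-\int_n^{n+1}\phi .$$

On $(0,1)$, (3.1) gives $\phi\ge\frac p2\log y-C$. On $(n,n+1)$ we have $\phi(v)\ge\log(|v-y|/y)-C$. So the sum is at most $C-(\frac p2-1)\log y$. Choose $J\ge2$ so that this is at most $-1$ for all $y\ge J$.

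Now let $y>0$ be arbitrary. If $\phi(J)>0$, then $y>J$ and $\phi(2),\dots,\phi(J)$ are positive, whence $\sum_{j>J}\phi(j)\le-1$. If $\phi(J)\le0$, then $\phi(j)\le0$ for every $j>J$. In that case the single term $j=J+\lceil y\rceil$ is at most $-(y/j)^p\le-c\min\{1,w\}$. □

*Proof of the upper bound in Theorem* 1. For $n>J$, perform one sweep with each of the shifts

$$d_j=2Kb\,(j/n)^{1/\gamma},\qquad J<j\le n,\tag{3.3}$$

and then $4n$ more sweeps with the shift $d_n$. This cycle has at most $5Kn$ steps.

Let $s\in[a,Kb]$ and $w=sn^p/(2Kb)$, so that $s/d_j=w/j^p$ and $w/n^p\le\frac12$. By (3.1) and $\sum_{j>n}j^{-p}\le n^{1-p}$,

$$\psi(w/n^p)^{4n}\le e^{-4wn^{1-p}}\le\prod_{j>n}\psi(w/j^p).$$

The extra sweeps thus replace the tail of the product in Lemma 5, and the cycle has

$$\|R\|\le\exp(-c\min\{1,n^p/\kappa\}).$$

Given $N\ge5K(J+1)$, take $n=\min\{\lfloor N/5K\rfloor,\ J+\lceil\kappa^\gamma\rceil\}$ and repeat the cycle $\lfloor N/(5Kn)\rfloor$ times. This gives $\|R\|\le e^{-c\Phi}$. A single step of either example with $d=Kb$ satisfies $0\le r\le1-c/\kappa$. Such steps fill the schedule up to length $N$, and they also settle the range $N<5K(J+1)$. □

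In three dimensions the shifts (3.3) are proportional to consecutive cubes. A cycle of $N\le\kappa^{1/3}$ steps then does the work of about $N^3$ stationary steps, compared with $N^2$ for a Chebyshev cycle.

## 4. The finite difference Laplacian

The eigenvalues of each $A_k$ in Theorem 2 are $\lambda_i=4\sin^2(i\pi h/2)$, $1\le i\le m$, and every $K$-tuple of them occurs in the joint spectrum. Let $\|R\|_h$ be the maximum of $|R|$ over these tuples. It equals the Euclidean norm of the error propagation matrix.

The upper bound in Theorem 2 follows from Theorem 1. The lower bound needs a further argument, since a step with $r(\xi)=(d-\xi_2-\xi_3)/(d+\xi_1)$ can remove $m$ eigencomponents exactly. We will use the fact that the numbers $\sqrt{\lambda_i}$ meet every closed subinterval of $(0,2)$ of length $\pi h$. The following discrete version of (2.9) rests on a sampling argument in the spirit of [4].

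LEMMA 6. *There is a constant $C_1$, depending only on $K$, and for each $\delta\in(0,\frac1{16}]$ there is an $\eta=\eta(K,\delta)\in(0,\frac12]$, with the following property. If $N\le\eta/h$, $\sigma\le1$, and*

$$1+W(\sigma)\le\eta\sqrt\sigma/h,\tag{4.1}$$

*then for every $T\ge\Lambda\sigma$,*

$$V(\sigma,T)\le4K\log\|R\|_h+C_1\big(1+\delta W(\sigma)+NT^\gamma\big).$$

*Proof.* The eigenvalues meet every closed subinterval of $[\sigma/2,\sigma]$ of length $2\pi h\sqrt\sigma$. For small $\eta$, (4.1) therefore allows us to take $X=\{\lambda_i\}$ in Lemma 4. The resulting $F$ satisfies $|F(t)|\le\|R\|_h^K$ whenever $t\ge0$ and $\tau+t\in X$. The same is true of

$$\tilde F(t)=F(t)/(1+t)^{24KN}.$$

By (2.8) with $L=\frac12$, for $t\ge1$ we have

$$|\tilde F(t)|\le\Big(\frac{8t\,(3/2)^8}{(1+t)^8}\Big)^{3KN}\max_{[0,1/2]}|\tilde F|\le\max_{[0,1/2]}|\tilde F| .$$

So $F^*=\max_{t\ge0}|\tilde F(t)|$ is attained at some $t^*\le1$. By Lemmas 4 and 1(b),

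$$\log F^*\ge M_T(\tilde F)\ge\tfrac14V(\sigma,T)-CNT^\gamma.\tag{4.2}$$

Put $\Psi(y)=\tilde F(\sigma y^2)$ and $y^*=(t^*/\sigma)^{1/2}$. The rational function $\Psi$ is bounded by $F^*$ on the real line. Its denominator is $\prod_l(1+b_l^2y^2)$, where $0<b_l\le1$ and

$$S:=\sum_lb_l\le C\big(W(\sigma)+N\sqrt\sigma\big).$$

Apply the maximum principle to $\Psi(y)\prod_l(b_ly-\mathrm i)/(b_ly+\mathrm i)$ in the upper half-plane, and use that $\Psi$ is even. For $v=|\operatorname{Im}y|\le\frac12$ this gives

$$|\Psi(y)|\le F^*\prod_l\frac{1+b_lv}{1-b_lv}\le F^*e^{3vS}.\tag{4.3}$$

On the interval $I=[y^*+\delta,\,y^*+2\delta]$, the function $(\tau+\sigma y^2)^{1/2}$ has values in $(0,2)$ and derivative at least $\delta\sqrt\sigma/2$. The points $y$ with $\tau+\sigma y^2\in X$ thus meet every closed subinterval of $I$ of length $2\pi h/(\delta\sqrt\sigma)$.

Let $\nu=\lceil24\delta S\rceil$. The hypotheses give $2\nu+1\le C\eta\sqrt\sigma/h$. If $\eta$ is a sufficiently small multiple of $\delta^2$, we can therefore choose such points $y_0,\dots,y_\nu\in I$ satisfying (2.7) with $L=\delta$.

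Let $\Pi$ be the polynomial of degree at most $\nu$ which interpolates $\Psi$ at these points. By (2.7),

$$|\Pi(y^*)|\le(12e)^\nu\|R\|_h^K .$$

Hermite's error formula on the circle $|y-y^*|=8\delta$, together with (4.3), gives

$$|\Psi(y^*)-\Pi(y^*)|\le\Big(\frac{2\delta}{6\delta}\Big)^{\nu+1}F^*e^{24\delta S}\le\frac{F^*}3 .$$

Since $|\Psi(y^*)|=F^*$, we obtain $\log F^*\le K\log\|R\|_h+C(1+\delta S)$. Combine this with (4.2) and $\sqrt\sigma\le\sigma^\gamma\le T^\gamma$. □

It remains to show that a short successful schedule satisfies (4.1) at every scale down to $\sigma$ of order $h^2$.

*Proof of the lower bound in Theorem* 2. Suppose that $\|R\|_h\le\frac12$. After repeating the schedule a bounded number of times, we may assume that $\|R\|_h<\frac12$ and $4K\log\|R\|_h+C_1<0$. These strict inequalities survive the perturbation which makes every $g_k$ nonzero.

For $x\ge0$ we have

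$$\min\{1,x\}^{1/2}\le2\sum_{l\ge0}2^{-l}\min\{1,4^lx\},$$

as is seen from the first term with $4^lx\ge1$ when $x>0$. Under the hypotheses of Lemma 6, it follows that

$$W(\sigma)\le2\sum_{l\ge0}2^{-l}\,V(\sigma,4^l\Lambda\sigma)\le4C_1\delta\,W(\sigma)+CN\sigma^\gamma .$$

The series converges because $\gamma<\frac12$. Fix $\delta$ with $4C_1\delta\le\frac12$, and take the corresponding $\eta$. Then, for $N\le\eta/h$ and $\sigma\le1$, condition (4.1) implies

$$W(\sigma)\le C_2N\sigma^\gamma,\tag{4.4}$$

where $C_2$ depends only on $K$.

Suppose now that $N\le c_0h^{-2\gamma}$, where $c_0=\eta/(8KC_2)$. We may assume that $h$ is small, since $N\ge1$ settles the theorem for bounded $m$. Then $1+N\le\eta/h$, so (4.1) holds at $\sigma=1$. Also $\sigma_0:=(2h/\eta)^2\le1$.

Assume that (4.1) holds at some $\sigma\le1$, and let $\max\{\sigma/4,\sigma_0\}\le\sigma'\le\sigma$. Put $w=\sqrt{\sigma'}/h$, so that $w\ge2/\eta>1$. By monotonicity and (4.4),

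$$1+W(\sigma')\le1+C_2N(4\sigma')^\gamma\le1+2C_2c_0w^{2\gamma}\le\eta w .$$

Thus (4.1) holds at $\sigma'$. After finitely many such reductions it holds at $\sigma_0$.

Since $\lambda_1\le\pi^2h^2\le\sigma_0$, (4.4) now gives

$$W(\lambda_1)\le W(\sigma_0)\le C_2c_0(2/\eta)^{2\gamma}\le\frac1{4K}.$$

Hence $\sum_j\lambda_1g^{(j)}(\lambda_1)\le1/(4K)$, and

$$\|R\|_h\ge\prod_j\big(1-K\lambda_1g^{(j)}(\lambda_1)\big)\ge\tfrac34 .$$

This is a contradiction, so $N>c_0h^{-2\gamma}$. □

The lower bound also applies to parameters chosen during the computation, at a smaller tolerance. Take an initial error with equal components along all $m^K$ orthonormal joint eigenvectors. Any run which reduces its norm by the factor $\frac12m^{-K/2}$ has $\|R\|_h\le\frac12$, and so has at least $ch^{-2\gamma}$ steps.

All the results concern exact arithmetic. The schedules of § 3 contain divergent steps, and we have not studied how to order them to limit rounding errors. The lower bounds do not cover negative weights, or shifts and weights which vary over the grid.
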